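# A Short Proof of the QV-learning Contraction Theorem

Claude

*Autonomous unpublished manuscript*

## Contribution

1. This note proves the QV-learning contraction theorem from one identity, derived directly from the definition of the return. The proof assumes no Bellman equation and no fixed-point theorem, and it treats state values and action values together.

   **Context:** The theorem is due to Daley et al. (2025, Theorem 1). Their proof is already elementary, and it is the only earlier one I know of. The ideas used here are classical and are credited in Section 1. The contribution is their use to simplify this proof.

## Abstract

QV-learning estimates action values by bootstrapping from a separately learned state-value function. Daley et al. (2025) showed that its expected update is an affine contraction whose only fixed point is the pair of on-policy value functions. Their argument checks the two functions separately. It uses two Bellman equations, an identity relating their solutions, and Banach's theorem. This note gives a proof that takes none of these as an input. Both halves of QV-learning predict the same return from the same target, so they can be regarded as a single table. One substitution then expresses the table's new error as a discounted average of its old errors, from which the fixed point, the contraction, and uniqueness all follow.

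## 1 Introduction

In reinforcement learning, an agent evaluates its behavior by predicting the discounted sum of its future rewards. Temporal-difference (TD) methods (Sutton, 1988) learn such predictions by moving each one toward a target built from an observed reward and a later prediction. Most store either state values or action values. QV-learning (Wiering, 2005) stores both and builds every target from the state values.

Daley et al. (2025) gave this algorithm a theoretical basis by proving that its expected update contracts toward the correct pair of value functions. Subsequent work by Lee (2026) and Saha et al. (2026) develops convergence theory for the other family studied in that paper, in which action values are decomposed into state values and advantages.

This note simplifies the proof of the QV-learning theorem. A state value and an action value are expectations of the same return, differing only in whether the first action is prescribed. Once this difference is placed in the initial condition, a single calculation covers both.

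Three ideas are borrowed. Regarding state-action pairs as additional states is a familiar device in the theory of Q-factors (Bertsekas & Tsitsiklis, 1996; Bertsekas, 2012). Separating the first reward from the rest of the return is the textbook route to the Bellman equations (Sutton & Barto, 2018, Sec. 3.5). Bounding a discounted average in the maximum norm is the usual contraction argument of dynamic programming (Blackwell, 1965). What is needed from each is proved below.

## 2 Background

Consider a Markov decision process with finite sets of states $\mathcal S$, actions $\mathcal A$, and rewards $\mathcal R$, and a discount factor $\gamma\in[0,1)$. Fix any behavior policy $b$. In state $S_t$, the action $A_t$ is drawn from $b(\cdot\mid S_t)$, and then $(S_{t+1},R_{t+1})$ is drawn from $p(\cdot,\cdot\mid S_t,A_t)$. The return $G_t=\sum_{i\ge0}\gamma^iR_{t+1+i}$ is bounded and satisfies $G_0=R_1+\gamma G_1$.

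Write $\mathbb E_s$ for expectation over trajectories started at $S_0=s$. Write $\mathbb E_{(s,a)}$ when the first action is also set to $A_0=a$; this is defined even if $b(a\mid s)=0$. The on-policy value functions are

$$
q_b(s,a)=\mathbb E_{(s,a)}[G_0],\qquad v_b(s)=\mathbb E_s[G_0]. \tag{1}
$$

### 2.1 QV-learning

After each transition, QV-learning makes two updates with step size $\alpha\in(0,1]$, in this order:

$$
\begin{aligned}
Q(S_t,A_t)&\leftarrow Q(S_t,A_t)+\alpha\big(R_{t+1}+\gamma V(S_{t+1})-Q(S_t,A_t)\big),\\
V(S_t)&\leftarrow V(S_t)+\alpha\big(R_{t+1}+\gamma V(S_{t+1})-V(S_t)\big).
\end{aligned} \tag{2}
$$

The first update leaves $V$ unchanged, so the two updates have the same target.

## 3 QV-learning as a Single Table

This section writes the algorithm as one update rule, states the theorem, and compares the two proofs.

### 3.1 On-Policy Prediction

Let $\mathcal X$ be the disjoint union of $\mathcal S\times\mathcal A$ and $\mathcal S$. A stacked vector $y=\left[\begin{smallmatrix}q\\ v\end{smallmatrix}\right]$ is a table on $\mathcal X$, with $y(s,a)=q(s,a)$ and $y(s)=v(s)$. For $y_b=\left[\begin{smallmatrix}q_b\\ v_b\end{smallmatrix}\right]$, Equation (1) becomes

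$$
y_b(x)=\mathbb E_x[G_0],\qquad x\in\mathcal X.
$$

Likewise, Equation (2) adds $\alpha\big(R_{t+1}+\gamma y(S_{t+1})-y(x)\big)$ to each visited entry $x$ of the current table $y$. Condition on the history up to that visit: through $S_t$ if $x$ is a state, and through $A_t$ if $x$ is a pair. By the Markov property, the expected increment is $\alpha\big((Hy)(x)-y(x)\big)$, where

$$
(Hy)(x)=\mathbb E_x\big[R_1+\gamma\,y(S_1)\big]. \tag{3}
$$

Thus $H$ is the operator corresponding to the expected QV-learning update. In the statement below, $\mathbf r$ is the expected reward, $\mathbf P$ averages over next states, and $\mathbf E_b$ averages over actions (see Appendix A).

**Theorem 1** (QV-learning Contraction; Daley et al., 2025). *The expected-update operator of QV-learning is the affine map $Hy=\mathbf b+\mathbf Ay$, with*

$$
\mathbf b=\begin{bmatrix}\mathbf r\\ \mathbf E_b\mathbf r\end{bmatrix},\qquad
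\mathbf A=\gamma\begin{bmatrix}\mathbf 0&\mathbf P\\ \mathbf 0&\mathbf E_b\mathbf P\end{bmatrix}.
$$

*It is a $\gamma$-contraction in the maximum norm, its only fixed point is $y_b$, and $H^ny\to y_b$ for every $y$.*

*Proof.* The argument is given in Appendix A.1. ∎

The proof rests on the identity

$$
(Hy-y_b)(x)=\gamma\,\mathbb E_x\big[(y-y_b)(S_1)\big]. \tag{4}
$$

After an application of $H$, the error in every entry is $\gamma$ times an average of the previous state-value errors. This explains why the action values need not wait for the state values to converge, a point emphasized by Daley et al. (2025). As in their paper, the theorem concerns the expected update under a fixed policy. Convergence of the sampled iterates is a separate stochastic-approximation question.

### 3.2 Comparison with the Original Proof

The original proof introduces one Bellman operator $T_b$ on action values and another on state values, and takes their fixed-point properties as known. Table 1 lists what each proof uses.

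**Table 1:** Ingredients of the two proofs.

| Claim | Daley et al. (2025) | This note |
|---|---|---|
| The action-value block is fixed | $v_b=\mathbf E_bq_b$ and $T_bq_b=q_b$, both quoted | Set $y=y_b$ in (4) |
| The state-value block is fixed | $T_bv_b=v_b$, quoted | No further step |
| Contraction | Induced norm of the block matrix $\mathbf A$ | Subtract two instances of (4) |
| Uniqueness and convergence | Banach's fixed-point theorem | $\gamma^n\to0$ |

The contraction estimate has the same content in both proofs, since applying a stochastic row is taking an expectation. The savings are in the other three rows. Three quoted identities and two separate checks are replaced by one use of the Markov property, and no auxiliary Bellman operator is introduced. Banach's theorem is unnecessary because the fixed point is already in hand.

## 4 Conclusion

When states and state-action pairs index a common table, QV-learning has one prediction objective and one update rule. Its contraction theorem then follows by substituting $R_1=G_0-\gamma G_1$ into the expected target. The argument starts from the definition of the value functions and recovers the full theorem, with the same norm and contraction factor.

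# Supplementary Materials

## A Proofs

The symbols in the theorem follow Daley et al. (2025):

$$
\begin{aligned}
\mathbf r(s,a)&=\sum_{s',r}p(s',r\mid s,a)\,r,\\
(\mathbf Pv)(s,a)&=\sum_{s',r}p(s',r\mid s,a)\,v(s'),\\
(\mathbf E_bq)(s)&=\sum_a b(a\mid s)\,q(s,a).
\end{aligned}
$$

The maximum norm is $\|y\|_\infty=\max_{x\in\mathcal X}|y(x)|$.

### A.1 Proof of Theorem 1

**Theorem 1** (restated). *The operator in Equation (3) is $Hy=\mathbf b+\mathbf Ay$, with $\mathbf b=\left[\begin{smallmatrix}\mathbf r\\ \mathbf E_b\mathbf r\end{smallmatrix}\right]$ and $\mathbf A=\gamma\left[\begin{smallmatrix}\mathbf 0&\mathbf P\\ \mathbf 0&\mathbf E_b\mathbf P\end{smallmatrix}\right]$. It is a $\gamma$-contraction in the maximum norm, its only fixed point is $y_b$, and $H^ny\to y_b$ for every $y$.*

*Proof.* The right side of (3) equals $(\mathbf r+\gamma\mathbf Pv)(s,a)$ at $x=(s,a)$, and the $b(\cdot\mid s)$-average of these numbers at $x=s$. This is the stated affine form.

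For any $x\in\mathcal X$, the trajectory from time $1$ onward, given $S_1$, is distributed as a trajectory started at $S_1$. Hence $\mathbb E_x[G_1]=\mathbb E_x[y_b(S_1)]$. Substituting $R_1=G_0-\gamma G_1$ into (3) gives

$$
(Hy)(x)=\mathbb E_x[G_0]+\gamma\,\mathbb E_x\big[y(S_1)-G_1\big]
=y_b(x)+\gamma\,\mathbb E_x\big[(y-y_b)(S_1)\big],
$$

which is (4). Taking $y=y_b$ shows that $Hy_b=y_b$. Subtracting the identities for any $y$ and $y'$ shows that

$$
\|Hy-Hy'\|_\infty=\gamma\max_{x\in\mathcal X}\big|\mathbb E_x[(y-y')(S_1)]\big|\le\gamma\,\|y-y'\|_\infty .
$$

Therefore $\|H^ny-y_b\|_\infty\le\gamma^n\|y-y_b\|_\infty\to0$ for every $y$. If $y$ is a fixed point, then $H^ny=y$ for all $n$, so $y=y_b$. ∎
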